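# A Merging Based Proof of a Corrected Accuracy Guarantee for Itemset Mining over Multi-Transaction Streams

Claude

*Autonomous unpublished manuscript*

Frequent itemsets of a multi-transaction stream can be mined from a k-Minimum Value (KMV) synopsis. The main theorem of Wang, Cong, Zhang, Hai, and Ye (2021) gives a synopsis size at which their algorithm solves ϵ-close frequent itemset mining (FIM) with high probability. That theorem is false as printed, and this article gives a short proof of a corrected version. First, we show by examples that three corrections are needed. The size must contain the factor $1/\theta$ found in the authors' own lemmas, where $\theta$ is the support threshold. Pairwise independent hashing is insufficient, so we assume full independence. The denominator of the estimator can be too small, so we bound it below by half the largest stored hash value. Then, we prove the corrected theorem for all streams, with the claimed success probability and a smaller synopsis than those lemmas require. The proof merges the key sets of rare itemsets until few sets remain, and applies one tail bound to each. It also covers the unmodified estimator when every item has relative frequency at least $\epsilon\theta$.

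Additional Key Words and Phrases: Data stream mining, k-minimum value synopsis, ϵ-close frequent itemset mining, sample size

## 1 INTRODUCTION

In many streams, such as purchase records and search logs, one key is attached to several transactions. The frequency of an itemset is then the number of keys whose transactions jointly contain it. Wang et al. [9] mine such streams by keeping the $K$ keys with the smallest hash values and running FP-Growth with a frequency estimator computed from them.

Their main theorem [9, Corollary 4] concerns a support threshold $\theta$, a closeness parameter $\epsilon$, a failure parameter $\eta$, and a stream with at most $\Delta$ distinct items per key. It asserts that the algorithm solves ϵ-close FIM with probability at least $1-\frac{4}{5\eta}$ whenever

$$K\ge \frac{24}{\epsilon^2}\left(\Delta+\log\frac{5\eta}{(1-\epsilon)\theta}+5\right)+1. \tag{1}$$

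The argument splits the infrequent itemsets into logarithmically many frequency bands. It uses four lemmas, three forms of the Chernoff bound, and a sum over the bands.

Unfortunately, the printed statement cannot be proved, for three separate reasons (see Section 4.1).

(i) Equation (1) lacks the factor $\frac{1}{(1-\epsilon)\theta}$ required by [9, Lemma 5].

(ii) The estimator can give a very rare item a very large estimate, however large $K$ is.

(iii) The hash function is declared to be pairwise independent, which is too weak for the claimed probability.

We therefore assume independent hash values, put a floor under the denominator of the estimator, and prove the guarantee for

$$K\ge \frac{24}{\epsilon^2\theta}\left(\Delta+\ln\frac{5\eta}{(1-\epsilon)\theta}\right). \tag{2}$$

For comparison, [9, Lemma 5] alone requires $K\ge\frac{24}{\epsilon^2(1-\epsilon)\theta}\big(\Delta+\log\frac{5\eta}{(1-\epsilon)\theta}+1\big)+1$. This implies Equation (2), whether the logarithm is binary or natural. The contributions are the following.

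(1) We prove the corrected theorem by one merging step, one tail bound, and one union bound. There are no frequency bands, and the only tool beyond elementary probability is Doob's maximal inequality.

(2) With independent hashing and Equation (2), we show that the unmodified estimator still finds all frequent itemsets with the claimed probability. It meets the full guarantee if every item has relative frequency at least $\epsilon\theta$.

(3) We extend the corrected theorem to the case where the number of keys is estimated from the synopsis. We also recover the sampling theorem of Chakaravarthy et al. [3], with leading constant 8 in place of 24.

Section 2 discusses earlier work, and Section 3 fixes the notation. Section 4 contains the counterexamples and the proof. Section 5 concludes.

## 2 RELATED WORK

**Sampling for frequent itemset mining.** Toivonen [8] combined Chernoff bounds with a union bound over all itemsets, which gives a sample size that grows with the number of items. Chakaravarthy, Pandit, and Sabharwal [3] replaced this dependence by a dependence on $\Delta$. Theirs is the closest earlier result, and the frequency bands of [9] are taken from it. We retain their observation that a transaction contains at most $2^\Delta$ itemsets. Riondato and Upfal [7] obtained bounds in terms of a finer parameter by bounding a VC-dimension. Their relative error result invokes a general theorem on relative approximations, with an unspecified constant.

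**Grouping of rare items.** Budiu et al. [2, Appendix C.3] analyze sampling for single-item heavy hitters by collecting light items into groups before taking a union bound. Lemma 1 below adapts this idea. The occurrences of distinct items are disjoint in their setting, whereas the key sets of itemsets overlap. The point of the adaptation is that overlap does no harm, since a union is never larger than the sum of its parts.

**Estimation from KMV synopses.** Beyer et al. [1] developed KMV estimators for set operations. Dasgupta et al. [4] study estimators that divide a sample count by a hash threshold, assuming fully random hashing as we do. Yang et al. [11] use a common threshold for the synopses of different sets. To handle a threshold that depends on the data, we use a classical maximal inequality for the ratio of an empirical distribution function to the true one; see Wellner [10]. Lemma 2 is a form of that inequality, and we include its proof.

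## 3 PROBLEM DEFINITION AND PRELIMINARIES

Table 1 collects the notation.

Table 1. Summary of Notations

| Notation | Meaning |
|---|---|
| $\Phi$, $M$ | the set of distinct keys and its size |
| $\Delta$ | the largest number of distinct items of one key |
| $A_X$ | the keys whose baskets contain the itemset $X$ |
| $\rho$, $\tau$ | $(1-\epsilon)\theta$ and $(1-\epsilon/2)\theta$ |
| $S$, $U$ | the $K$ keys with smallest hash values, and the largest of these values |
| $U_X$ | the largest hash value of a key in $S$ whose basket meets $X$ |
| $N_A(u)$ | the number of keys in $A$ with hash value at most $u$ |

### 3.1 Problem Definition

Fix a finite stream with key set $\Phi$, and let $M=|\Phi|$. The *basket* of a key is the union of its transactions. Every basket has at most $\Delta$ items. An *itemset* $X$ is a nonempty set of items occurring in the stream. Its frequency is $freq(X)=|A_X|$.

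Let $0<\theta\le1$, $0<\epsilon<1$, and $\eta\ge 4/5$. (For smaller $\eta$ the guarantee is vacuous.) Call a set $A\subseteq\Phi$ *large* if $|A|\ge\theta M$ and *small* if $|A|<\rho M$. Call $X$ *frequent* if $A_X$ is large and *rare* if $A_X$ is small.

*Definition 1.* A collection of itemsets solves **ϵ-close FIM** if it contains every frequent itemset and no rare itemset.

### 3.2 Preliminaries

Except in Example 3, the hash values $h(i)$, $i\in\Phi$, are independent and uniform on $[0,1]$. As specified in [9, Definitions 1 and 2], the synopsis records the hash values and baskets of the keys in $S$. We assume $K\le M$, since otherwise it holds every basket and frequencies can be counted exactly.

In our notation, the estimator of [9, Equations (5) and (6)] is

$$\hat f_0(X)=\frac{|A_X\cap S|}{U_X}. \tag{3}$$

If no sampled basket meets $X$, set $U_X=0$ and $\hat f_0(X)=0$. The *mining algorithm* [9, Algorithm 2] uses FP-Growth to list the itemsets whose estimates are at least $\tau M$. Only this description of its output is needed.

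We use **Doob's maximal inequality** [5]: a nonnegative submartingale $Y_1,\dots,Y_n$ satisfies $\Pr(\max_jY_j\ge c)\le E[Y_n]/c$ for every $c>0$. Our processes are indexed by a decreasing parameter $u\in[a,1]$ and are right-continuous in $u$. The inequality extends to them by taking finer and finer finite grids that contain both endpoints.

## 4 ACCURACY OF KMV SYNOPSIS BASED MINING

Section 4.1 explains the corrections, and the later proofs do not depend on it. Section 4.2 defines the corrected estimator. Section 4.3 proves the theorem and gives its consequences.

### 4.1 Drawbacks of the Existing Statement

In all three examples every basket is a single item, so $\Delta=1$. Each example applies even after the other two defects have been corrected.

**Example 1 (the size).** Let $\epsilon=1/2$, $\eta=8$, and $\theta=10^{-4}$. Take $10^4$ items, each in exactly $\theta M$ baskets, so that all are frequent. The right side of Equation (1) is at most $96(6+\log_2 800000)+1<2500$. A synopsis with $K=2500$ contains at most 2500 items. The algorithm therefore fails with probability 1.

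**Example 2 (the estimator).** Let $\theta=\epsilon=1/2$ and $\eta=8$, and let $K$ be arbitrary. Take $n=100K$ items, each in $M/n$ baskets, where $M$ is any multiple of $n$. All items are rare.

Let $H$ be the smallest hash value, and let $x$ be the item of that key. Another sampled key has item $x$ with probability at most $K/n=0.01$. Also, $\Pr(H>2/M)=(1-2/M)^M\le e^{-2}$. Outside these two events,

$$\hat f_0(\{x\})=1/H\ge M/2>\tau M.$$

Thus a rare item is reported with probability greater than $0.85$, while the claimed failure probability is $0.1$.

**Example 3 (the hash function).** Let $\theta=\epsilon=1/2$. Choose a prime $M$ with $2K<M\le4K$, and let the keys be $0,\dots,M-1$. Give item $y$ to the first $K$ keys and item $x$ to the rest, so that $x$ is frequent. Put

$$h(i)=\frac{((\alpha i+\beta)\bmod M)+\xi_i}{M},$$

where $\alpha,\beta$ are uniform modulo $M$, the $\xi_i$ are uniform on $[0,1]$, and all are independent. The hash values are uniform and pairwise independent.

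When $(\alpha,\beta)=(1,0)$, the synopsis misses $x$. Hence the failure probability is at least $1/(16K^2)$. Equations (1) and (2) both allow $K=O(\log\eta)$, for which this exceeds $\frac4{5\eta}$ when $\eta$ is large.

### 4.2 Corrected Itemset Frequency Estimator

Example 2 is caused by a tiny denominator. We replace Equation (3) by

$$\hat f(X)=\frac{|A_X\cap S|}{W_X},\qquad W_X=\max(U_X,\,U/2). \tag{4}$$

This costs one more comparison and leaves the estimate unchanged whenever $U_X\ge U/2$.

**Downward closure.** Adding items to $X$ cannot increase the numerator or decrease the denominator. So $\hat f$, like $\hat f_0$, is downward closed, and pruning in the mining algorithm remains valid.

**Threshold form.** Every key with hash value at most $W_X$ is sampled, because $W_X\le U$. Every sampled key of $A_X$ has hash value at most $U_X\le W_X$. Therefore

$$\hat f(X)=\frac{N_{A_X}(u)}{u}\quad\text{at }u=W_X. \tag{5}$$

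### 4.3 Application to ϵ-Close Frequent Itemset Mining

#### 4.3.1 Accuracy Analysis of FIM

**Theorem 1.** *Suppose that the hash values are independent and uniform. On every stream, the mining algorithm with the estimator of Equation (4) fails to solve ϵ-close FIM with probability at most*

$$\delta=\frac{2^{\Delta+1}}{\rho}\,e^{-\epsilon^2\theta K/24}.$$

*In particular, Equation (2) gives $\delta\le\frac{2}{5\eta}$, so the success probability is at least $1-\frac4{5\eta}$.*

The first lemma reduces all itemsets to a short list of key sets.

**Lemma 1.** *There is a family $\mathcal F$ of at most $2^{\Delta+1}/\rho-1$ sets of keys, each large or small, such that every large $A_X$ belongs to $\mathcal F$ and every small $A_X$ is contained in a small member of $\mathcal F$. The family does not depend on $h$.*

*Proof.* List $A_X$ for every frequent or rare $X$. A basket contains at most $2^\Delta-1$ itemsets, so the listed sets have total size at most $(2^\Delta-1)M$.

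While two listed sets both have size less than $\rho M/2$, replace them by their union. The union is small, and the total size does not grow. At the end, all sets but at most one have size at least $\rho M/2$. So at most $2(2^\Delta-1)/\rho+1\le 2^{\Delta+1}/\rho-1$ sets remain. □

Say that $u$ *misleads* $A$ if $A$ is large and $N_A(u)/u<\tau M$, or if $A$ is small and $N_A(u)/u\ge\tau M$. The second lemma is the usual Chernoff argument, with Doob's inequality in place of Markov's.

**Lemma 2.** *Let $A$ be large or small, and let $0<a\le1$. The probability that some $u\in[a,1]$ misleads $A$ is at most $e^{-aM\epsilon^2\theta/8}$.*

*Proof.* The empty set is never misled, so let $p=|A|/M>0$ and $z=\tau/p$.

Given which hash values exceed $v$ and what they are, the remaining ones are uniform on $[0,v]$. For $u\le v$, the conditional mean of $N_A(u)/u$ is therefore $N_A(v)/v$. Thus $N_A(u)/u$ is a martingale as $u$ decreases, and $Y_u=z^{aN_A(u)/u}$ is a submartingale by convexity.

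We have $z<1$ for large $A$ and $z>1$ for small $A$. In both cases, a misleading $u$ gives $Y_u\ge z^{a\tau M}$. By Doob's inequality, the probability in question is at most

$$z^{-a\tau M}E\big[z^{N_A(a)}\big]=z^{-a\tau M}\big(1+a(z-1)\big)^{pM}\le e^{-aM(\tau\ln z-\tau+p)}.$$

Finally,

$$\tau\ln z-\tau+p=\int_\tau^p\frac{q-\tau}{q}\,dq\ \ge\ \int_0^{\epsilon\theta/2}\frac{y}{\theta}\,dy=\frac{\epsilon^2\theta}{8}. \tag{6}$$

The inequality holds because $|p-\tau|\ge\epsilon\theta/2$, and $q\le\theta$ whenever $|q-\tau|\le\epsilon\theta/2$. □

*Proof of Theorem 1.* Let $a=K/(3M)$. Suppose that $U\ge2a$ and that the algorithm errs on $X$. Then $W_X\in[a,1]$, and $W_X$ misleads $A_X$ by Equation (5). Since $N_A(u)$ is monotone in $A$, Lemma 1 shows that $W_X$ misleads a member of $\mathcal F$. By Lemma 2, each member is misled somewhere in $[a,1]$ with probability at most $e^{-\epsilon^2\theta K/24}$.

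For the remaining event, Markov's inequality and $\ln\frac32>\frac38$ give

$$\Pr(U<2a)\le\Pr\big(N_\Phi(2a)\ge K\big)\le(2/3)^K(1+a)^M\le(2/3)^Ke^{K/3}\le e^{-K/24}.$$

A union bound now gives a failure probability of at most $(|\mathcal F|+1)e^{-\epsilon^2\theta K/24}\le\delta$. Under Equation (2), $\delta\le(2/e)^\Delta\frac{2}{5\eta}\le\frac2{5\eta}$. □

#### 4.3.2 Consequences

The first corollary states what the proof gives for the unmodified estimator (see Appendix A).

**Corollary 1.** *Assume independent uniform hash values and Equation (2), and run the mining algorithm with $\hat f_0$.*

*(i) On every stream, with probability at least $1-\frac4{5\eta}$, all frequent itemsets are reported and every reported rare itemset $X$ has $U_X<U/2$.*

*(ii) If every item of the stream has frequency at least $\epsilon\theta M$, the algorithm solves ϵ-close FIM with probability at least $1-\frac4{5\eta}$.*

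The algorithm in [9] is written with the exact value of $M$, while the appendices there substitute the estimate $(K-1)/U$. The corrected guarantee holds under this reading too (see Appendix B).

**Corollary 2.** *Assume independent uniform hash values and Equation (2). The itemsets with $\hat f(X)\ge\tau(K-1)/U$ solve ϵ-close FIM with probability at least $1-\frac4{5\eta}$.*

The martingale serves only to handle the random denominator. For ordinary sampling, the setting of [3], it is unnecessary.

**Corollary 3.** *Draw $K$ keys independently and uniformly, and report the itemsets contained in at least $\tau K$ of the drawn baskets. This fails to solve ϵ-close FIM with probability at most $2^{\Delta+1}\rho^{-1}e^{-\epsilon^2\theta K/8}$.*

*Proof.* By Lemma 1, a failure puts the number of draws from some nonempty $A\in\mathcal F$ on the wrong side of $\tau K$. Take $p$ and $z$ as in Lemma 2. Markov's inequality and Equation (6) bound the probability of this by $z^{-\tau K}(1+p(z-1))^K\le e^{-\epsilon^2\theta K/8}$. Sum over $\mathcal F$. □

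## 5 CONCLUSIONS

The accuracy guarantee of [9] fails as printed. It holds for all streams once the factor $1/\theta$ is restored, the hash values are independent, and the denominator of the estimator is at least $U/2$. After merging, fewer than $2^{\Delta+1}/\rho$ sets of keys control all itemsets, and the same tail bound applies to each of them. This replaces the analysis by frequency bands and gives a smaller synopsis size than that analysis requires.

## APPENDICES

## A PROOF OF COROLLARY 1

*Proof.* Part (i) follows from Theorem 1, since $\hat f_0(X)\ge\hat f(X)$, with equality when $U_X\ge U/2$.

For part (ii), let $a=K/(3M)$ and $s=\epsilon^2\theta K/24$. Equation (2) gives $s\ge1$. There are at most $\Delta/(\epsilon\theta)$ items. For a given item, the probability that none of its keys has a hash value in $[a,2a]$ is at most

$$(1-a)^{\epsilon\theta M}\le e^{-8s/\epsilon}\le e^{-1/\epsilon}e^{-s}\le\epsilon e^{-s}.$$

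So every item has such a key, except with probability at most $\Delta e^{-s}/\theta\le\delta$.

By the proof of Theorem 1, outside a further event of probability at most $\delta$, we have $U\ge2a$ and no $u\in[a,1]$ misleads any $A_X$. The keys just found are then sampled, so $U_X\ge a$ for every $X$. As in Equation (5), $\hat f_0(X)=N_{A_X}(U_X)/U_X$, and hence no error occurs. The failure probability is at most $2\delta\le\frac4{5\eta}$. □

## B PROOF OF COROLLARY 2

We use Hoeffding's comparison theorem [6, Theorem 4]. For a continuous convex function of the sum of $K$ uniform draws from a finite population, the expectation without replacement is at most the expectation with replacement.

*Proof.* Condition on $S$, on $U$, and on the key $j$ with $h(j)=U$. The values $h(i)/U$, $i\in S\setminus\{j\}$, are then independent and uniform on $[0,1]$. For $A\subseteq\Phi$, let $b_A$ be the indicator of $j\in A$, and put

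$$Z_A(v)=b_A+\frac1v\,\big|\{i\in (A\cap S)\setminus\{j\}: h(i)/U\le v\}\big|.$$

This is monotone in $A$. As in Lemma 2, it is a martingale as $v$ decreases. Moreover, $U\hat f(X)=Z_{A_X}(W_X/U)$, because $j\in A_X$ forces $W_X=U$. By Lemma 1, an error therefore puts $Z_A(v)$ on the wrong side of $\tau(K-1)$ for some nonempty $A\in\mathcal F$ and some $v\in[1/2,1]$.

Fix $A$, take $p$ and $z$ as in Lemma 2, and let $w=(1+z)/2\ge\sqrt z$. Doob's inequality for $z^{Z_A(v)/2}$ bounds the conditional probability of this event by

$$z^{-\tau(K-1)/2}\,z^{b_A/2}\,w^{|A\cap S|-b_A}\le z^{-\tau(K-1)/2}\,w^{|A\cap S|}.$$

The set $S$ is a uniform $K$-subset of $\Phi$, so Hoeffding's theorem gives

$$E\big[w^{|A\cap S|}\big]\le(1+p(w-1))^K\le e^{K(\tau-p)/2}.$$

Equation (2) implies $K\ge3$, and hence $(K-1)/2\ge K/3$. By Equation (6), the unconditional probability is at most

$$e^{(\tau-p)/2}\,e^{-\frac{K-1}{2}(\tau\ln z-\tau+p)}\le 2e^{-\epsilon^2\theta K/24}.$$

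Summing over $\mathcal F$ gives at most $2\delta\le\frac4{5\eta}$. □
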